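# A Tower-Type Lower Bound for the Second-Order Cone Algorithm for Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative matrix factorization (NMF) asks for nonnegative matrices $W$ and $H$, of inner dimension $K$, whose product is close to a given nonnegative matrix $V$. Leplat, Nesterov, Gillis and Glineur minimize the sum of the entries of $WH$ subject to $WH\ge V$ by solving a sequence of second-order cone programs in the squared entries of $W$ and $H$. They proved that the smallest Frank–Wolfe gap in these variables is $\mathcal O(1/i)$ after $i$ iterations. In this paper, we show that no elementary iteration bound holds for stationarity in $W$ and $H$ themselves, when $K=2$ and the arithmetic is exact. For every $n\ge2$, we construct a matrix of order $4n+4$ and a positive feasible starting point, with rational entries of $\mathcal O(\log n)$ bits. The iterates are unique and positive, and all their limit points are stationary. Yet the number of iterations needed to bring the relative stationarity gap below $(10n)^{-4}$ is at least a tower of twos of height $n$. For a second family of matrices and a uniformly random start, we show that, with probability tending to one, the algorithm either loses a rank-one factor at its first step or needs doubly exponentially many iterations to reach an inverse polynomial gap. For $K=1$, in contrast, it converges linearly to the optimal value.

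## 1. Introduction

In nonnegative matrix factorization (NMF), one is given $V\in\mathbb R_+^{F\times N}$ and a rank $K$, and looks for $W\in\mathbb R_+^{F\times K}$ and $H\in\mathbb R_+^{K\times N}$ with $WH\approx V$; see [5] for models and applications. The problem is NP-hard [11], already for $K=2$ in the Frobenius norm [10]. Algorithms are therefore usually judged by how fast they approach stationary points.

Leplat, Nesterov, Gillis and Glineur [7] introduced the over-approximation model
$$\min_{W,H\ge0}\ \Phi(W,H)=\|WH\|_1\quad\text{subject to}\quad WH\ge V,\tag{1}$$
where $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. In the squared entries of $W$ and $H$, the objective is concave and the feasible set is convex. Their algorithm repeatedly minimizes the linearized objective over this set, which is a second-order cone program. From a feasible start, its Frank–Wolfe (FW) gaps $\mu^{(j)}$ satisfy [7, Section 4]
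$$\min_{0\le j\le i}\mu^{(j)}\le\frac{\Phi^{(0)}-\Phi^*}{i+1},\tag{2}$$
where $\Phi^*$ is the optimal value. The authors contrast this with the rate $\mathcal O(1/\sqrt i)$ of the FW algorithm applied directly to NMF [6].

The two rates refer to different variables, and the change of variables is singular at zero. In this paper, we ask what rate the conic algorithm achieves for the first-order conditions of (1) itself.

### 1.1. Iteration complexity

It is well known that multiplicative NMF algorithms have difficulty increasing an entry that has become very small [5]. Chen, Li and So [3] showed that Bregman proximal methods can stay arbitrarily long near non-stationary boundary points at which their own residual is small. In their general trapping theorem, the starting point is chosen according to the prescribed number of iterations.

Quantitative lower bounds often use a chain of stages, each of which is pushed further from its goal while it waits for the preceding one. Du et al. [4] used this idea for gradient descent near saddle points, and Li et al. [8] for softmax policy gradient methods. Anagnostides et al. [1] proved exponential and doubly exponential bounds for follow-the-regularized-leader dynamics in potential games; see also [2] for non-convergence on smooth objectives.

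We borrow the idea of a chain from these works. The new ingredient comes from the fact that the conic step is implicit. A Lagrange multiplier of the subproblem can be as small as the entry it multiplies, so that this entry is essentially *squared* at each iteration. Every stage of the chain then exponentiates the waiting time. We are not aware of an earlier iteration lower bound for the algorithm of [7], or of a tower-type bound for another NMF algorithm.

### 1.2. Contribution and outline of the paper

In Section 2, we recall the algorithm and define a stationarity gap $\delta$ for (1). It lies between zero and the error $E=\|WH-V\|_1$. We also prove linear convergence for $K=1$.

In Section 3, we prove our main result, Theorem 3.1. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j)=2^{\operatorname{tow}(j-1)}$. For $K=2$, an explicit matrix of order $4n+4$ and an explicit starting point, we show that
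$$\delta^{(i)}\ge\frac{E^{(0)}}{(10n)^4}\qquad\text{for all }i<\operatorname{tow}(n).$$
Hence, if $\mu$ is replaced by $\delta$ in (2), the factor $1/(i+1)$ must be replaced by $\Omega((\log^* i)^{-4})$, where $\log^*$ is the iterated logarithm. For example, on a 24-by-24 matrix, at least $2^{65536}$ iterations are needed to obtain $\delta\le10^{-7}E^{(0)}$.

The starting point in Theorem 3.1 has exact symmetries, and we do not claim that the tower bound survives perturbations. In Section 4, we therefore consider the random initialization used in [7]. Theorem 4.1 shows that, on a second family, it leads with high probability either to an immediate breakdown or to doubly exponentially many iterations.

**Remark 1 (Scope).** We study the second-order cone variant of [7, Algorithm 1], with unit steps and exact subproblem solutions. We do not treat the exponential cone variant, the heuristic that rounds small entries to zero, or finite precision. Our matrices have no exact NMF of rank two. The results do not contradict (2). In our slow runs all iterates are positive, so the algorithm is well defined and (2) holds from the first feasible iterate on.

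## 2. The successive linearization algorithm

### 2.1. Optimality conditions of one step

We call the rows and the columns of $V$ *nodes*. We write $z_{vk}=W_{vk}$ for a row $v$, and $z_{vk}=H_{kv}$ for a column $v$. The entry of a matrix that joins two nodes is indexed by $uv$, in either order. Let $w_k$ be the $k$th column of $W$ and $h_k$ the $k$th row of $H$, so that $\Phi=\sum_k\|w_k\|_1\|h_k\|_1$.

The algorithm commutes with the rescalings $(w_k,h_k)\mapsto(cw_k,h_k/c)$. Before each step, we may thus assume that the current point is *balanced*, that is, $\|w_k\|_1=\|h_k\|_1=:L_k$. The derivative of $\Phi$ with respect to $z_{vk}^2$ is then $L_k/(2z_{vk})$. From a positive point $Z=(W,H)$, the next iterate $Z'=(W',H')$ is therefore a solution of
$$\min_{Z'\ge0}\ \Psi(Z')=\sum_k\frac{L_k}2\sum_v\frac{(z'_{vk})^2}{z_{vk}}\quad\text{subject to}\quad W'H'\ge V.\tag{3}$$
Primes always refer to the next iterate. Constraints with $V_{uv}=0$ are redundant, and we set their multipliers to zero.

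**Lemma 2.1.** *Problem (3) has a solution and an optimal dual multiplier $\Lambda\ge0$. For every such pair, $\Lambda_{uv}>0$ implies $(W'H')_{uv}=V_{uv}$, and*
$$L_kz'_{vk}=z_{vk}\sum_u\Lambda_{uv}z'_{uk},\qquad\Lambda_{uv}^2\,z_{uk}z_{vk}\le L_k^2.\tag{4}$$

*Proof.* In the squared variables, (3) is a convex program with a coercive objective and a Slater point. Hence solutions and multipliers exist, complementary slackness holds, and every solution minimizes the Lagrangian over the orthant [9, Section 28]. The Lagrangian equals $\langle\Lambda,V\rangle+\sum_kQ_k$, where
$$Q_k=\frac{L_k}2\sum_v\frac{(z'_{vk})^2}{z_{vk}}-\langle\Lambda,w_k'h_k'\rangle.$$
This quadratic form is bounded below on the orthant, so it is nonnegative there. Taking absolute values does not increase it, so it is positive semidefinite. At a solution it vanishes, and so does its gradient. This gives the equality in (4). The $2\times2$ principal minors give the inequality. ∎

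If $Z$ is feasible, the Cauchy–Schwarz inequality and $\Psi(Z)=\Phi(Z)$ give
$$\Phi(Z')+\frac12\sum_k\big(\|w_k'\|_1-\|h_k'\|_1\big)^2\le\Psi(Z')\le\Phi(Z).\tag{5}$$
The FW gap is $\mu=\Phi(Z)-\Psi(Z')$, and (2) follows from (5) by summation.

### 2.2. Stationarity in the original variables

Let $J$ be the all-one matrix. For $\Lambda\ge0$, put $G_W=(J-\Lambda)H^\top$ and $G_H=W^\top(J-\Lambda)$. A feasible point of (1) is *stationary* if it satisfies the Karush–Kuhn–Tucker (KKT) conditions: for some $\Lambda\ge0$,
$$G_W\ge0,\quad G_H\ge0,\quad\langle\Lambda,WH-V\rangle=\langle G_W,W\rangle=\langle G_H,H\rangle=0.$$

We measure stationarity by linearizing (1) in a trust region. For a direction $(\Delta W,\Delta H)$, let $D=\Delta W\,H+W\Delta H$. The direction is *admissible* if
$$WH+D\ge V,\qquad W+\Delta W\ge0,\qquad H+\Delta H\ge0,$$
and if $\|\Delta w_k\|_1\le\|w_k\|_1$ and $\|\Delta h_k\|_1\le\|h_k\|_1$ for all $k$. Its *gain* is $-\langle J,D\rangle$. The *stationarity gap* $\delta$ of a feasible point is the largest gain of an admissible direction.

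This gap is invariant under rescaling, and $0\le\delta\le E$. If no $w_k$ or $h_k$ is zero, linear programming duality shows that $\delta=0$ exactly at stationary points. For every $\Lambda\ge0$ and every admissible direction,
$$-\langle J,D\rangle\le\langle\Lambda,WH-V\rangle-\langle G_W,\Delta W\rangle-\langle G_H,\Delta H\rangle.\tag{6}$$
Writing $G^-$ for the negative part, we deduce
$$\delta\le\langle\Lambda,WH-V\rangle+\langle G_W,W\rangle+\langle G_H,H\rangle+2\|W\|_1\|G_W^-\|_\infty+2\|H\|_1\|G_H^-\|_\infty.\tag{7}$$
Thus a lower bound on $\delta$ also bounds the usual KKT residuals from below, for every choice of multiplier.

Each direction constructed below decreases a single entry and keeps it nonnegative. It therefore satisfies the linearized constraints at the zeros of $V$.

### 2.3. The rank-one case

For $K=1$, problem (1) has a convex reformulation [7]. We show that the iteration (3) is also fast in this case.

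**Proposition 2.2.** *Let $K=1$, let $V$ have no zero row or column, and let the starting point be positive. Let $R$ be the ratio of $\Phi^{(1)}$ to the smallest positive entry of $V$, and put $g_i=\ln(\Phi^{(i)}/\Phi^*)$. Then, for $i\ge1$,*
$$g_{i+1}\le\Big(1-\frac1{3+2\ln R}\Big)g_i.$$
*Moreover, $\delta^{(i+1)}=\mathcal O(\Phi^{(1)}\sqrt{Rg_i})$ whenever $g_i\le1$.*

*Proof.* Feasible points are positive. Let $\xi$ and $\xi'$ be the iterates $i$ and $i+1$, normalized to have sum one on each side (rows and columns), and let $\rho_v=\xi_v'/\xi_v$. Since $\xi_v\Phi^{(i)}$ is a row or column sum of $WH$, we have $\rho_v\le1/\xi_v\le R$.

On each side, put $\sigma=\sum_v\xi_v\rho_v^2\ge1$. By (4),
$$\Psi(Z')=\langle\Lambda,V\rangle=\sigma_{\rm row}\|w'\|_1^2=\sigma_{\rm col}\|h'\|_1^2.$$
Hence (5) gives $\ln(\sigma_{\rm row}\sigma_{\rm col})\le2(g_i-g_{i+1})$.

The probability distribution $\Lambda_{uv}V_{uv}/\langle\Lambda,V\rangle$ is supported on constraints that are tight at $Z'$, and its marginals are $\pi_v=\xi_v\rho_v^2/\sigma$. For an optimal point $z^*$, Jensen's inequality and feasibility give
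$$\ln\Phi^*\ge\sum_v\pi_v\ln\frac{z_v^*}{\pi_v}\ge\sum_v\pi_v\ln\frac{z_v'}{\pi_v}=\ln\Phi^{(i+1)}-\sum_v\pi_v\ln\frac{\rho_v}\sigma.$$

For $0<\rho\le R$, we have $\rho^2\ln\rho\le(\rho-1)+(2+\ln R)(\rho-1)^2$. For $\rho\ge\frac12$, this follows from $\rho^2=(\rho-1)^2+(2\rho-1)$ and $\ln\rho\le\rho-1$. For $\rho<\frac12$, it follows by comparing signs. Each side therefore contributes at most
$$(2+\ln R)(1-1/\sigma)-\ln\sigma\le(1+\ln R)\ln\sigma$$
to the last sum. We obtain $g_{i+1}\le2(1+\ln R)(g_i-g_{i+1})$, which is the first claim.

If $g_i\le1$, then $\sigma=1+\mathcal O(g_i)$ and $(\rho_v-1)^2\le R(\sigma-1)$. At $Z'$, the entries of $G_W$ are $\|h'\|_1-\rho_v\|w'\|_1=\mathcal O(\|h'\|_1\sqrt{Rg_i})$, and similarly for $G_H$. The second claim follows from (6). ∎

## 3. A tower-type lower bound for rank two

From now on $K=2$, and $(x_v,y_v)=(z_{v1},z_{v2})$.

### 3.1. The matrix and the starting point

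Fix $n\ge2$, and let
$$\kappa=32n^2,\qquad\gamma=1/\kappa,\qquad M=\kappa^4,\qquad m_j=2-j/n\quad(0\le j\le n).$$
Let $I=\{a,p_0,\dots,p_n,q_1,\dots,q_n\}$, and let $v\mapsto\bar v$ exchange $I$ with a disjoint copy $\bar I$. The rows and the columns of $V$ are both indexed by $I\cup\bar I$, and $V_{uv}=V_{vu}=V_{\bar u\bar v}$. Up to these symmetries, the nonzero entries are
$$V_{aa}=M^2(\kappa^2+1),\qquad V_{a\bar a}=2M^2\kappa,\qquad V_{ap_j}=Mm_j\quad(0\le j\le n),$$
$$V_{p_jq_j}=m_j^2,\qquad V_{p_{j-1}q_j}=(1-\gamma)m_{j-1}m_j\quad(1\le j\le n).$$

A point is *symmetric* if $H=W^\top$ and $(x_{\bar v},y_{\bar v})=(y_v,x_v)$. Such a point is balanced, with $L_1=L_2=L:=\sum_{v\in I}(x_v+y_v)$ and $\Phi=2L^2$. We denote rows $p_j$ and $q_j$ of $W$ by $(s_j,y_j)$ and $(r_j,t_j)$, and put
$$e_j=\kappa s_j,\qquad Y_j=y_j/m_j.$$
If row $a$ equals $M(\kappa,1)$, feasibility reduces to
$$\begin{aligned}
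(A_j)\qquad&e_j+y_j\ge m_j,&&0\le j\le n,\\
(B_j)\qquad&s_jr_j+y_jt_j\ge m_j^2,&&1\le j\le n,\\
(C_j)\qquad&s_{j-1}r_j+y_{j-1}t_j\ge(1-\gamma)m_{j-1}m_j,&&1\le j\le n.
\end{aligned}$$
Statements about $(B_0)$ or $(C_{n+1})$ are void. The starting point is the symmetric point with row $a$ equal to $M(\kappa,1)$ and
$$s_j=\kappa^{-7},\qquad y_j=m_j-\kappa^{-6},\qquad r_j=\gamma,\qquad t_j=(m_j^2-s_jr_j)/y_j.$$

**Theorem 3.1.** *For this matrix and this starting point, the iterates of (3) are uniquely determined, feasible and positive. All their limit points are stationary for (1), and $\delta^{(i)}\to0$. However,*
$$\delta^{(i)}\ge\frac{E^{(0)}}{(10n)^4}\ge\frac{\Phi^{(0)}-\Phi^*}{(10n)^4}\qquad\text{for all }0\le i<\operatorname{tow}(n).$$

Let us explain the mechanism. It is cheaper to satisfy $(A_j)$ with $s_j$ than with $y_j$. While $(B_j)$ is tight, however, a decrease of $y_j$ forces an increase of $t_j$, and these two effects cancel to first order. The multiplier of $(A_j)$ is then of order $e_j$, so $e_j$ is essentially squared at each step. This lasts until $e_{j-1}$ is large enough for $(C_j)$ to push $t_j$ up and release $(B_j)$. After that, $e_j$ recovers only geometrically.

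### 3.2. Structure of the iterates

Call a point *regular* if it is symmetric, feasible and positive, and if

- row $a$ equals $M(\kappa,1)$ and every $(A_j)$ is tight;
- for every $j\ge1$, $r_j\le\gamma$ and at least one of $(B_j)$, $(C_j)$ is tight.

At a regular point, $s_j\le2\gamma$ and $y_j\le2$.

Consider a feasible symmetric point with row $a$ as above, and suppose that $(A_j)$ is tight, $y_j>0$ and $r_j\le\gamma$. Then $(B_j)$ gives $y_jt_j\ge m_j(m_j-e_j)=m_jy_j$. Using also $(A_{j-1})$, we get
$$t_j\ge m_j,\qquad\text{and $(C_j)$ is slack if }e_{j-1}<\gamma.\tag{8}$$
This computation does not use $(C_j)$, so it also shows that the starting point is regular.

**Lemma 3.2.** *From a regular point, problem (3) has a unique solution. This solution is regular and satisfies $r_j'\le8\gamma r_j$.*

*Proof.* Transposition leaves (3) invariant, and so does the map $v\mapsto\bar v$ combined with the exchange of the two factors. By convexity in the squared variables, averaging gives a symmetric solution $Z'$. It also gives a multiplier $\Lambda$ with the symmetries of $V$. Put $\lambda=\Lambda/L$. Summing the inequality in (4) over $k$ and using feasibility, we obtain
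$$\lambda_{uv}^2V_{uv}\le2.\tag{9}$$

*Step 1: row $a$ does not move.* By (4), complementarity and (9),
$$\frac{(s_j')^2}{s_j}+\frac{(y_j')^2}{y_j}=\sum_u\lambda_{up_j}V_{up_j}\le\sum_u\sqrt{2V_{up_j}}\le3\kappa^2.$$
Hence $s_j',y_j'\le\sqrt6\,\kappa$. Since $\lambda_{ap_j}\le\sqrt2/\kappa^2$, the vector $(f_1,f_2)=\sum_j\lambda_{ap_j}(s_j',y_j')$ has entries in $[0,\frac12]$.

Write the new row $a$ as $M(X_1,X_2)$, and put $\nu_1=M\lambda_{aa}$ and $\nu_2=M\lambda_{a\bar a}$. These multipliers correspond to the constraints $X_1^2+X_2^2\ge\kappa^2+1$ and $X_1X_2\ge\kappa$. Equation (4) reads
$$\gamma X_1=\nu_1X_1+\nu_2X_2+f_1,\qquad X_2=\nu_1X_2+\nu_2X_1+f_2.$$
In particular, $\nu_1\le\gamma$.

Suppose that $\nu_2=0$. Then $X_2<1$, so $X_1\ge\kappa/X_2>\kappa$ and the first constraint is slack. Hence $\nu_1=0$ and $X_1=\kappa f_1<\kappa$, a contradiction.

Thus $\nu_2>0$ and $X_1X_2=\kappa$. By the first constraint, one of $X_1,X_2$ is at least $\kappa$ and the other is at most one. If $X_2\ge\kappa$, the first equation gives $\nu_2\le\gamma^2$, and the second gives $(1-\gamma)X_2\le\gamma^2+\frac12$, which is false. So $X_1\ge\kappa$ and $X_2\le1$. If $\nu_1=0$, then
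$$\kappa/2\le X_1(\gamma X_1-f_1)=\nu_2\kappa=X_2(X_2-f_2)\le1,$$
which is false too. Hence $\nu_1,\nu_2>0$ and $(X_1,X_2)=(\kappa,1)$.

*Step 2: the entries $s_j$ and $r_j$ stay small.* Put $\alpha_j=M\lambda_{ap_j}$, $\beta_j=\lambda_{p_jq_j}$ and $\omega_j=\lambda_{p_{j-1}q_j}$, with $\beta_0=\omega_{n+1}=0$. By (9), $\alpha_j\le\sqrt2\kappa^2$ and $\beta_j,\omega_j\le2$. Equation (4) becomes
$$\begin{aligned}
s_j'&=s_j(\kappa\alpha_j+\beta_jr_j'+\omega_{j+1}r_{j+1}'),&\qquad r_j'&=r_j(\beta_js_j'+\omega_js_{j-1}'),\\
y_j'&=y_j(\alpha_j+\beta_jt_j'+\omega_{j+1}t_{j+1}'),&t_j'&=t_j(\beta_jy_j'+\omega_jy_{j-1}').
\end{aligned}\tag{10}$$
Let $S=\max_js_j'$, so that $r_j'\le4r_jS$. If $\alpha_j>0$, then $(A_j)$ is tight and $s_j'\le2\gamma$. If $\alpha_j=0$, then $s_j'\le16\gamma s_jS\le32\gamma^2S$. It follows that $S\le2\gamma$ and $r_j'\le8\gamma r_j$. Since $\gamma\le1/128$, we also get
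$$\alpha_j=0\quad\Longrightarrow\quad e_j'\le32\gamma^2e_j<\min(\gamma,e_j/8).\tag{11}$$

*Step 3: every $\alpha_j$ is positive.* Otherwise, let $j$ be the largest index with $\alpha_j=0$. If $j<n$, then $(A_{j+1})$ is tight at $Z'$ and $y_{j+1}'>0$. By (8) and (11), $(C_{j+1})$ is slack at $Z'$. Hence $\omega_{j+1}=0$ in all cases.

The new row $p_j$ is nonzero, so (10) forces $\beta_j>0$. Therefore $j\ge1$ and $y_j't_j'\le m_j^2$. From (10) and $t_j\ge m_j$, we obtain
$$\frac{(y_j')^2}{y_j}=\beta_jy_j't_j'\le\frac{(t_j')^2}{t_j}\le\frac{m_j^3}{(y_j')^2}.$$
Thus $(Y_j')^4\le Y_j=1-e_j/m_j$. But $(A_j)$ and (11) give
$$(Y_j')^4\ge\Big(1-\frac{e_j}{8m_j}\Big)^4\ge1-\frac{e_j}{2m_j}.$$
This contradicts $e_j>0$.

*Step 4: regularity and uniqueness.* Every $(A_j)$ is now tight at $Z'$, and $s_j',y_j'>0$ by (10). The new row $q_j$ is nonzero, so $\beta_j+\omega_j>0$. Hence $r_j',t_j'>0$, and $(B_j)$ or $(C_j)$ is tight. So $Z'$ is regular.

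We have also shown that the bipartite support graph of $\Lambda$ is connected. For each $k$, the equality in (4) says that $(z'_{vk})_v$ is a fixed vector of an irreducible nonnegative matrix. This matrix has a positive fixed vector. By the Perron–Frobenius theorem, every solution of (3) is obtained from $Z'$ by multiplying $(w_k',h_k')$ by some $c_k\ge0$. Tightness at $(a,a)$ and $(\bar a,\bar a)$ gives
$$\kappa^2c_1^2+c_2^2=c_1^2+\kappa^2c_2^2=\kappa^2+1,$$
so $c_1=c_2=1$. ∎

**Lemma 3.3.** *From a regular point, $e_j'\le\kappa^4e_j$ for all $j$. If $j\ge1$ and $e_{j-1},e_j\le\kappa^{-6}$, then $e_j'\le\kappa^2e_j^2$.*

*Proof.* By (10), $s_j'/s_j\le\sqrt2\kappa^3+4\gamma\le\kappa^4$.

Under the second hypothesis, $e_{j-1}$ and $e_j$ are therefore smaller than $\gamma$ both before and after the step. By (8), $\omega_j=\omega_{j+1}=0$. Also, $(C_j)$ is slack before the step, so $(B_j)$ is tight and $t_j\le m_j^2/y_j$. Since $y_j'\le m_j\le t_j'$, equation (10) gives
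$$\alpha_jy_j'=\frac{(y_j')^2}{y_j}-\frac{(t_j')^2}{t_j}\le\frac{m_j^2}{y_j}-y_j=e_j\,\frac{m_j+y_j}{y_j}\le3e_j.$$
As $y_j'\ge\frac12$, we have $\alpha_j\le6e_j$. Moreover, $r_j'\le2\gamma s_j'$. The first equation of (10) now yields $s_j'\le6\kappa e_js_j+s_j'/2$. Hence $e_j'\le12\kappa e_j^2\le\kappa^2e_j^2$. ∎

### 3.3. A descent direction

Call an index $j$ *loose* if $Y_j\ge1-4n\gamma$, and either $j=0$ or $Y_{j-1}\le Y_j-3\gamma$.

**Lemma 3.4.** *Let $j$ be loose at a regular point, or at a limit of regular points. Then $(B_j)$ is slack. Moreover, some admissible direction that changes only $s_j$, $y_j$ and $t_{j+1}$ has gain at least $L/(256n^3)$.*

*Proof.* Add $(\gamma^2,-\gamma)$ to row $p_j$ of $W$. If $j<n$, add $\gamma m_jm_{j+1}/y_j^2$ to the entry $t_{j+1}$ in column $q_{j+1}$ of $H$. The sign and size conditions hold, and the left side of $(A_j)$ does not change.

If $j\ge1$, then $(C_j)$ and $s_{j-1}r_j\le2\gamma^2$ give $Y_{j-1}t_j\ge(1-2\gamma)m_j$. We also have $Y_{j-1}\le Y_j-3\gamma\le(1-2\gamma)(Y_j-\gamma)$. Hence $(Y_j-\gamma)t_j\ge m_j$, and so $(y_j-\gamma)t_j\ge m_j^2$. Thus $(B_j)$ is slack and remains satisfied.

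The linearized left side of $(C_{j+1})$ is at least
$$\Big(1-\frac\gamma{y_j}\Big)V_{p_jq_{j+1}}+\frac\gamma{y_j}m_jm_{j+1}\ge V_{p_jq_{j+1}}.$$
So the direction is admissible.

If $j=n$, its gain is $L\gamma(1-\gamma)$. Otherwise, $m_{j+1}/m_j\le1-\frac1{2n}$ and $Y_j^2\ge1-\frac1{4n}$, so its gain is
$$L\gamma\Big(1-\gamma-\frac{m_{j+1}}{m_jY_j^2}\Big)\ge L\gamma\Big(\frac1{4n}-\gamma\Big)\ge\frac L{256n^3}.\qquad∎$$

### 3.4. Proof of Theorem 3.1

By Lemma 3.2, the iterates are unique and regular.

*The lower bound.* Define $b_j(i)$ by $e_j^{(i)}=\kappa^{-2-4b_j(i)}$, so that $b_j(0)=1$. By Lemma 3.3, we always have $b_j(i+1)\ge b_j(i)-1$, and
$$b_{j-1}(i)\ge1,\quad b_j(i)\ge1\quad\Longrightarrow\quad b_j(i+1)\ge2b_j(i).$$
We claim that $b_j(i)\ge1$ for all $i<\operatorname{tow}(j)$. This holds for $j=0$. Assume it for $j-1$, and let $T=\operatorname{tow}(j-1)$. Then $b_j(i)\ge2^i$ for $i\le T$. For $T<i<2^T$, we get $b_j(i)\ge2^T-(i-T)\ge1$. This proves the claim.

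For $i<\operatorname{tow}(n)$, we therefore have $Y_n\ge1-\gamma$. Let $j$ be the largest index such that $j=0$ or $Y_{j-1}\le Y_j-3\gamma$. Then $Y_j\ge Y_n-3n\gamma$, so $j$ is loose. Every regular point has $L\ge L_*:=M(\kappa+1)$, and Lemma 3.4 gives
$$\delta^{(i)}\ge\frac{L_*}{256n^3}.$$
At the starting point, $L\le L_*+6n$. The entries of $V$ indexed by $\{a,\bar a\}$ sum to $2L_*^2$. Hence
$$E^{(0)}\le2(L_*+6n)^2-2L_*^2\le36nL_*.$$
Since $36\cdot256<10^4$ and $\Phi^*\ge\|V\|_1$, the lower bound follows.

*The limit points.* For symmetric points, (5) gives $L'\le L$ and $\sum_v(x_v')^2/x_v\le L$, where the sum is over $I\cup\bar I$. Hence
$$\sum_v\frac{(x_v'-x_v)^2}{x_v}\le2(L-L').$$
So the iterates are bounded and their increments tend to zero. The multipliers are bounded by (9). Passing to a subsequence in (4), every limit point has a complementary multiplier for which $G_W$ and $G_H$ vanish at all positive entries of $W$ and $H$.

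At a limit point, all $r_j$ are zero by Lemma 3.2. Feasibility then forces all $y_j$ and $t_j$ to be positive. By (6) and Lemma 3.4, an index $j$ with $s_j>0$ cannot be loose there.

We show by induction on $j$ that
$$\limsup_iY_j^{(i)}\le\theta_j:=1-4n\gamma+3j\gamma<1.$$
Assume this for $j-1$, or let $j=0$. By the previous paragraph, the limit values of $Y_j^{(i)}$ lie in $[0,\theta_j]\cup\{1\}$. Since the increments tend to zero, either the claim holds or $Y_j^{(i)}\to1$.

In the second case, $s_j^{(i)}\to0$ and $j$ is eventually loose. By Lemma 3.4 and (8), both $(B_j)$ and $(C_{j+1})$ are eventually slack. Then (10) gives $\alpha_j=y_j'/y_j\to1$, so that eventually $s_j'\ge2s_j>0$. This is a contradiction.

Thus all $s_j$ are positive at every limit point. Up to symmetry, the only zero entries are the $r_j$. The corresponding entries of $G_W$ and $G_H$ equal
$$L(1-\beta_js_j-\omega_js_{j-1})\ge L(1-8\gamma)>0.$$
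So every limit point is stationary, and (7) gives $\delta^{(i)}\to0$. ∎

All the data in Theorem 3.1 have $\mathcal O(\log n)$ bits per entry. Consequently, the number of iterations needed to reach $\delta\le\varepsilon E^{(0)}$ is not bounded by any fixed number of iterated exponentials of $1/\varepsilon$ and the input length.

## 4. Random initialization

We now draw the entries of $W^{(0)}$ and $H^{(0)}$ independently and uniformly from $[0,1]$, as in [7]. Let
$$m=n^3,\qquad\ell=m^{30},\qquad A=\ell^4,\qquad B=32\ell A.$$
The rows of $V$ are $a$, $c$ and the elements of $P=\{g,p_0,\dots,p_n\}$. Its columns are $b$, $d$ and the elements of $Q=\{q_1,\dots,q_n\}$. Its nonzero entries are
$$V_{ab}=B^2,\qquad V_{cd}=A^2,\qquad V_{vb}=\ell B\quad(v\in P),\qquad V_{gd}=V_{p_0d}=A,$$
$$V_{p_{j-1}q_j}=2,\qquad V_{p_jq_j}=1\quad(1\le j\le n).$$
These are integers bounded by a polynomial in $n$. We call $p_0,q_1,p_1,\dots,q_n,p_n$ the *path*. Asymptotic notation refers to $n\to\infty$ and is uniform in the iteration number.

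**Theorem 4.1.** *Run (3) with $K=2$ on this $(n+4)\times(n+2)$ matrix from a uniformly random starting point, with any choice of subproblem solutions. Each of the following two disjoint events has probability $\frac12+o(1)$.*

1. *The first iterate has $w_k=0$ and $h_k=0$ for some $k$, so that the next step is undefined.*
2. *All iterates are positive, and $\delta^{(i)}\ge E^{(1)}/(2n^{15})$ for all $1\le i\le2^{2^n}$.*

*Proof.* Let $n$ be large, and put $\bar E=m^5A$.

*Step 1: the first iteration.* Balance the starting point, and let $\xi_v=x_v/L_1$ and $\eta_v=y_v/L_2$. By a union bound, all these numbers lie in $[1/m,1]$ with probability $1-\mathcal O(1/n)$.

By the law of large numbers, $L_1/L_2\to1$ in probability. Hence the ratios $\xi_a\xi_b/(\eta_a\eta_b)$ and $\xi_c\xi_d/(\eta_c\eta_d)$ converge jointly in distribution to independent continuous variables with median one. With probability $1-o(1)$, each ratio or its inverse is thus at most $1-1/m$. The two ratios are on the same side of one with probability $\frac12+o(1)$. We discard the exceptional events, and label the factors so that $\xi_a\xi_b\le(1-1/m)\eta_a\eta_b$.

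Let $N_v$ be the Euclidean norm of $(x_v',y_v')$. Lemma 2.1 and feasibility give
$$\Lambda_{uv}\le m,\qquad N_v^2\le\sum_u\Lambda_{uv}V_{uv},\qquad\Lambda_{uv}N_u\le mN_v,\qquad N_uN_v\ge V_{uv}.$$
The first two inequalities give $N_a,N_b\le mB$ and $N_c,N_d\le mA$. The last one then gives $N_b\ge B/m$, $N_c,N_d\ge A/m$, and $N_v\ge\ell/m$ for $v\in P$.

For $v\in P$ and $q\in Q$, it follows that $N_v^2\le m^2(\ell+1)N_v+3m$ and $N_q^2\le3m^2N_q/\ell$. Therefore
$$N_v\le m^3\ell,\qquad N_q\le\frac{m^3}\ell,\qquad\Lambda_{vb},\Lambda_{vd}\le\frac{m^5}{\ell^3},\qquad\Lambda_{vq}\le\frac{m^5}{\ell^2}.$$
Let $\chi=\max_{v\in P\cup Q}x_v'$. By (4),
$$x_a'=\xi_a\Lambda_{ab}x_b',\qquad x_b'=\xi_a\xi_b\Lambda_{ab}^2x_b'+\xi_b\sum_{v\in P}\Lambda_{vb}x_v'.$$
Since $\eta_a\eta_b\Lambda_{ab}^2\le1$, we have $\xi_a\xi_b\Lambda_{ab}^2\le1-1/m$. Hence $x_a',x_b'\le m^8\chi/\ell^3$.

If both ratios are below one, the same bound holds for $x_c'$ and $x_d'$. Each node of $P\cup Q$ meets at most three nonzero entries of $V$, so (4) gives $\chi\le3m^5\chi/\ell^2$. Thus $x'=0$, which is the first event.

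From now on, assume that the second ratio is above one. The same argument, applied to $y'_c$ and $y'_d$, gives
$$x_a',\ x_b',\ y_c',\ y_d'\le m^{11}/\ell^2=m^{-49}.$$
Let $v\in P$. If $\Lambda_{vb}=0$, then (4) gives $y_v'\le3m^4/\ell$, and the constraint $(v,b)$ fails. So this constraint is tight. Similarly, either $\Lambda_{vd}>0$ and $(v,d)$ is tight, or $x_v'\le3m^4/\ell$ and $(W'H')_{vd}\le A$.

The constraints $(a,b)$ and $(c,d)$ are tight, because rows $a$ and $c$ of $W'$ are nonzero. The entries $(a,d)$ and $(c,b)$ of $W'H'$ are at most $A$, and those in the columns of $Q$ are at most $32m^4A$. Altogether, $E^{(1)}\le\bar E$.

We also record that $x_c',x_d'\ge A/(2m)$, and that $x_v'\le3m^4/\ell$ at every path node other than $p_0$.

*Step 2: points with error at most $\bar E$.* Take such a feasible point. Denote its rank-one terms by $X$ and $Y$, labelled so that $Y_{ab}\ge B^2/2$. Then $Y_{cd}=Y_{cb}Y_{ad}/Y_{ab}\le1$, so $X_{cd}\ge A^2-1$. For the rows $v$, we get
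$$X_{vb}=\frac{X_{vd}X_{cb}}{X_{cd}}=\mathcal O(m^{10})\quad(v\ne c),\qquad Y_{vd}=\frac{Y_{vb}Y_{ad}}{Y_{ab}}=\mathcal O(m^5)\quad(v\ne a).$$
Hence the entries of $X$ outside $(c,d)$ sum to $\mathcal O(\bar E)$. So do the entries of $Y$ outside column $b$, and $Y_{vb}=V_{vb}+\mathcal O(\bar E)$. In any scaling with $\|w_k\|_1\sim\|h_k\|_1$, this gives
$$\begin{gathered}
\|w_1\|_1\sim x_c\sim x_d\sim A,\qquad\|w_2\|_1\sim y_a\sim y_b\sim B,\qquad y_v\sim\ell\quad(v\in P),\\
x_g,x_{p_0}\ge\tfrac12,\qquad\sum_{v\ne c,d}x_v=\mathcal O(m^5),\qquad y_v=\mathcal O(m^5/\ell)\quad(v\in Q\cup\{d\}).
\end{gathered}\tag{12}$$

*Step 3: all iterates are positive.* Consider a step from a balanced, positive, feasible point with error at most $\bar E$. By (5), the new point has error at most $\bar E$, and $\|w_k'\|_1-\|h_k'\|_1=o(A)$. Thus (12) holds for it too, up to an exchange of the labels. An exchange is impossible, since $x_b'\sim B$ would give $\Psi(Z')=\Omega(AB^2/m^5)$, whereas $\Phi=\mathcal O(B^2)$.

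The equality in (4), at row $v$, gives $\Lambda_{vb}\le2$ for all $v$, and $\Lambda_{vd}=\mathcal O(m^5)$ for $v\in P$.

We claim that $\Lambda_{pq}=\mathcal O(A)$ on every path edge. If $x_px_q\ge\frac12$, this follows from the inequality in (4). Otherwise $y_py_q\ge\frac12$. If $\Lambda_{pq}>0$, then $y_p'y_q'\le2$, so $y_q'\le5y_q$ and
$$\Lambda_{pq}\le\frac{L_2y_q'}{y_qy_p'}=\mathcal O(B/\ell)=\mathcal O(A).$$

If $\Lambda_{vb}=0$ for some $v\in P$, then (4) gives $B\sim L_2y_v'/y_v=\mathcal O(Am^5/\ell)$, which is false. If $\Lambda_{gd}=0$, it gives $L_1x_g'/x_g=\mathcal O(m^5)$, whereas this quantity is $\Omega(A/m^5)$. Every node meets a positive multiplier, by (4) and feasibility. Hence the support graph of $\Lambda$ is connected.

The support graph is also connected at the first iteration. Indeed, Step 1 shows that $\Lambda_{vb}>0$ for $v\in P$, and $\Lambda_{gd}=0$ would give $x_g'\le3m^4/\ell$ and $(W'H')_{gd}<A$.

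In both cases $x_d',y_b'>0$, and (4) propagates positivity to all nodes.

*Step 4: the first factor spreads slowly along the path.* From now on, all iterates are balanced. After the first iteration, rebalancing changes the entries by a factor $1+o(1)$ at each step. By (4) and Step 3, $x_b^{(i+1)}=\mathcal O(m^5/A)\,x_b^{(i)}$. Hence $mx_b^{(i)}/A\le m^{-7i}$ for $i\ge1$.

Number the path nodes $v_0,\dots,v_{2n}$, and define $a_t(i)$ by
$$m\max_{t'\ge t}x_{v_{t'}}^{(i)}=m^{-7a_t(i)}.$$
By (12), $a_t(i)\ge-1$. By Step 1, $x_{v_t}^{(1)}\le9m^5/\ell$ for $t\ge1$, so $a_t(1)\ge3$. For $t\ge1$, equation (4) and Step 3 show that $x_{v_t}^{(i+1)}/x_{v_t}^{(i)}$ is at most a constant times the largest of $x_{v_{t\pm1}}^{(i+1)}$ and $x_b^{(i+1)}/A$. Therefore
$$a_t(i+1)\ge a_t(i)+\min\{a_{t-1}(i+1),\,i+1\}\ge a_t(i)-1.\tag{13}$$

Let $T_1=4$ and $T_{t+1}=T_t+\lfloor T_t^2/4\rfloor$. We claim that $a_t(i)\ge\min(i,T_t-i)$ for all $t,i\ge1$. For $t=1$, this follows from (13). If it holds for $t$, then
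$$a_{t+1}(i)\ge\sum_{l=1}^i\min(l,T_t-l)\ge i\qquad(i\le T_t).$$
At $i=T_t$, the sum equals $\lfloor T_t^2/4\rfloor$. By (13), $a_{t+1}(i)\ge T_{t+1}-i$ for all larger $i$. This proves the claim.

Since $T_2=8$ and $T_{t+1}/4\ge(T_t/4)^2$, we have $T_{2n}\ge2^{2^n}$. Thus $x_{p_n}^{(i)}\le1/m$ for $1\le i\le2^{2^n}$.

*Step 5: descent directions.* Fix such an iterate. We give an admissible direction with gain at least $A/2$. Its size is $\mathcal O(m^5)$, so it lies in the trust region.

Suppose first that some path node $v$ has $x_v\ge3$. Set $\Delta x_v=-x_v/2$, and $\Delta x_u=V_{uv}/(2x_v)$ for each path neighbor $u$. If $v$ is a row, also set $\Delta y_v=x_vx_b/(2y_b)$.

The linearized entry $(u,v)$ is at least $(WH)_{uv}/2+V_{uv}/2\ge V_{uv}$. If $v$ is a row, the entry $(v,b)$ is unchanged. If $v=p_0$, the entry $(v,d)$ is at least $3x_d/2\ge A$. The gain is at least
$$L_1\Big(\frac{x_v}2-\frac3{2x_v}\Big)-\mathcal O(m^{10})\ge A/2.$$

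Suppose now that $x_v<3$ on the whole path. Since $x_{p_0}\ge\frac12$ and $x_{p_n}\le1/m$, there is an index $j$ with $x_u\ge\frac16>x_v$, where $u=p_{j-1}$ and $v=p_j$. Let $q=q_j$. Feasibility gives $y_vy_q\ge\frac12$, so $y_q\ge1/(3\ell)$. Set
$$\Delta y_q=-\frac1{8\ell},\qquad\Delta x_q=\Delta x_v=1.$$
The change of $y_q$ lowers the entries $(u,q)$ and $(v,q)$ by at most $\frac16$. The first entry regains $x_u\ge\frac16$. The second regains at least $x_q$, which suffices if $x_q\ge\frac16$. If $x_q<\frac16$, then $y_uy_q\ge\frac32$, so $y_vy_q\ge\frac76$ and the second entry has enough slack. The gain is $L_2/(8\ell)-2L_1\sim2A$.

In both cases, $\delta^{(i)}\ge A/2\ge E^{(1)}/(2m^5)$, which is the second event. ∎

## 5. Conclusion

In this paper, we studied how far the $\mathcal O(1/i)$ guarantee for the second-order cone algorithm of [7] extends to stationarity in the factors $W$ and $H$. For $K=1$, it improves to a linear rate. For $K=2$ and exact arithmetic, there is no elementary iteration bound, even for runs that stay positive and have only stationary limit points. The random initialization of [7] does not restore a polynomial bound.

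Questions left open include:

- whether the exponential cone variant of [7], without its box constraints, admits similar lower bounds;
- whether they can occur when $V$ has an exact NMF of rank $K$;
- whether a tower-type bound can hold, with positive iterates, on an open set of starting points;
- what the best rate is when the steps are damped or the entries are bounded away from zero.
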